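# Learning Conditional Random Fields of bounded tree-width without finding their graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that, for every fixed $k$, conditional random fields of tree-width at most $k$ can be agnostically PAC-learnt in Kullback-Leibler divergence in polynomial time. The graph is unknown and may change with the input. The weights may be shared between factors and may be exponentially large, and the data distribution is arbitrary. The learner never selects a graph, which would be NP-hard. It uses a polynomial-time computable convex upper bound on the log-partition function that is exact on all models of tree-width at most $k$ at once. Each value of the bound comes with an explicit distribution that achieves the corresponding likelihood at every point. It follows that Ising models of bounded tree-width can be learnt from their first and second moments alone. Unless NP $\subseteq$ P/poly, bounded tree-width also characterizes the minor-closed classes of graphs over which conditional random fields are learnable.

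## 1 Introduction and Previous work

Let $P_w(y|x)\propto\exp\left(\sum_{j=1}^d w_j\phi_j(x,y)\right)$ be a conditional random field ([22]). Here $x$ is an input, $y$ is a vector of $n$ labels, and each feature $\phi_j$ is a sum of terms involving few labels. For fixed $w$ and $x$ the labels form a graphical model, and we can compute with this model when its graph has small tree-width. A learner does not know $w$, and so does not know the graph. The weight vectors that give small tree-width form a non-convex set, and outside this set even evaluating the likelihood is intractable in general. We ask whether small tree-width is nevertheless enough for learning.

The best studied case has no input and a free table on every clique. Trees are learnable in this setting, whether or not the data come from a tree ([10, 16, 4]). For tree-width two, finding the most likely network is already NP-hard ([31]). Karger and Srebro ([19]) approximate the gain in log-likelihood over the independent model within a factor depending on $k$, and Kumar and Bach ([21]) study a convex relaxation. Narasimhan and Bilmes ([27]), whose paper is our starting point, learn strongly connected models of bounded tree-width, given estimates of the entropies of arbitrary sets of variables. They ask about robust learning of larger classes. Later guarantees require strong dependencies within cliques ([8]) or a known skeleton ([3]).

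These methods rely on there being one graph, whose clique marginals can be estimated by counting. In a conditional random field the marginal of a clique depends on $x$ and $w$ through the whole model. No input need occur twice, and different inputs may have different graphs, as in [9]. Even for trees, a broad family of local edge scores fails to recover the structure ([5]), and finding the best max-margin tree is NP-hard ([25]). Regressing each label on the others avoids inference, but guarantees such as those of [20] assume a correct model and deteriorate exponentially with the strength of the interactions.

We show that the answer to our question is yes, provided that the hypothesis need not itself have small tree-width.

- For any data distribution, a polynomial-time algorithm finds a predictor whose expected log loss is within $\epsilon$ of that of the best weight vector of tree-width at most $k$. The predictor can be evaluated and sampled exactly, and the running time depends only polylogarithmically on the magnitude of the weights (Theorem 7).
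- When there is no input, the means of the features suffice (Corollary 8). In particular Ising models of bounded tree-width are learnable from pairwise statistics, as trees are. For general graphs, estimation from sufficient statistics is hard ([6, 26]), and the recent algorithm of [18] uses moments whose order grows with the interaction strength.
- In two settings the number of examples is $\tilde O(d/\epsilon)$, independently of $n$ and $k$ (Theorems 9 and 10).
- No minor-closed class of unbounded tree-width is learnable, unless NP $\subseteq$ P/poly (Theorem 11).

Our approach is to replace the log-partition function by a convex upper bound, and to use the same bound for training and for prediction. This idea is due to Wainwright ([32]). The tree-reweighted bounds of [33] are weighted by a distribution over trees or hypertrees, and for $k\ge 2$ optimizing this distribution leads back to the NP-hard hypertree problem. Our bound has the weighted form found in [14, 24], but its weights range over a polytope of flows that has polynomial size and contains every hypertree. This polytope is a form of the one that Im, Moseley, Ngo and Pruhs ([17]) use to bound entropies in database theory. The central step below turns any point of the polytope into a normalized distribution, by reversing arcs ([30]) along the paths of the flows. Turning an entropy inequality into an algorithm in this way is in the spirit of [1].

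## 2 Preliminaries and Notation

Let $V=\{1,\dots,n\}$ and $\Sigma=\{0,\dots,q-1\}$, with $q\ge2$. Fix $k\ge1$, and let $\mathcal S$ be the family of subsets of $V$ of size at most $k+1$. Logarithms are natural. *Polynomial time* means polynomial in $(nq)^k$ and in the encoding length of the numerical data.

A *potential* is a family $\theta=(\theta_S)_{S\in\mathcal S}$ of functions $\theta_S:\Sigma^S\to\mathbb R$. We write
$$\theta(y)=\sum_S\theta_S(y_S),\quad \|\theta\|=\sum_S\max|\theta_S|,\quad Z(\theta)=\sum_{y\in\Sigma^V}e^{\theta(y)},\quad P_\theta(y)=\frac{e^{\theta(y)}}{Z(\theta)}.$$
We call $\theta$ *thin* if $P_\theta$ factorizes over a graph of tree-width at most $k$. Such a graph is contained in a chordal graph with cliques of size at most $k+1$. Consequently ([23]) there are an ordering of $V$ and sets $\mathrm{pa}(v)$, each consisting of at most $k$ predecessors of $v$, such that
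$$P_\theta(y)=\prod_v P_\theta(y_v|y_{\mathrm{pa}(v)}),\qquad \mathrm{pa}(v)\subseteq \mathrm{pa}(u)\cup\{u\}\ \text{ if $u$ is the last element of }\mathrm{pa}(v).\tag{1}$$

A *feature map* assigns to each input $x$ rational potentials $\phi_1(x),\dots,\phi_d(x)$, computable in polynomial time and scaled so that $\|\phi_j(x)\|\le1$. Weights range over $W=[-B,B]^d$, where $B\ge1$ is an integer. We put $\theta_{w,x}=\sum_jw_j\phi_j(x)$ and $P_w(\cdot|x)=P_{\theta_{w,x}}$.

Examples $(x,y)$ are drawn from an arbitrary distribution $\mathcal D$. The *risk* of a conditional distribution $R$ is
$$L(R)=\mathbb E\,[-\log R(y|x)]=\mathbb E_x\,D\big(\mathcal D(\cdot|x)\,\|\,R(\cdot|x)\big)+H(Y|X),$$
so differences of risks are differences of KL-divergences. We call $w$ *thin* if $\theta_{w,x}$ is thin for almost every $x$. Let $\mathrm{OPT}_k$ be the infimum of $L(P_w)$ over thin $w\in W$.

A distribution $R$ on $\Sigma^V$ is *sequential* if the probabilities $R(y_i|y_1,\dots,y_{i-1})$ are dyadic rationals that can be computed exactly in polynomial time. It can then be evaluated and sampled exactly. The numbering of the labels is arbitrary, and is unrelated to the ordering in (1).

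We use three published results.

**Convex minimization** ([15]). Suppose that a rational polytope is given by linear constraints, and that a convex $M$-Lipschitz function on the ambient space can be evaluated to any precision in polynomial time. Then a rational point of the polytope that is optimal to within $\gamma$ can be found in time polynomial in the encoding length, $\log M$ and $\log(1/\gamma)$.

**Feige's inequality** ([11]). If $X$ is a sum of independent nonnegative random variables, each of mean at most 1, then $\Pr[X<\mathbb EX+1]\ge1/13$.

**Log-concave sampling** ([2]; used only in Theorem 10). Cut a $d$-dimensional cube into $K^d$ equal subcubes. Let $f$ be convex and vary by at most 2 on each subcube, and let $|\tilde f-f|\le1$. The lazy Metropolis walk on the centers, with stationary law proportional to $e^{-\tilde f}$, is within pointwise relative error $\tau$ of this law after $\mathrm{poly}(d,K,\log(1/\tau))$ steps.

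## 3 Flows and Partition Functions

Let $\Gamma$ be the directed graph on $\mathcal S$ with two kinds of arcs. A *drawing arc* $e=(S,v)$, where $|S|\le k$ and $v\notin S$, leads from $S$ to $S\cup\{v\}$. A *forgetting arc* leads from $S$ to $S\setminus\{v\}$, where $v\in S$. Let $E$ be the set of drawing arcs.

A vector $p\in[0,1]^E$ is *feasible* if, for each $i\in V$ separately, there is a unit flow from $\emptyset$ to $\{i\}$ that puts at most $p_e$ on each drawing arc $e$ and at most 1 on each forgetting arc. Flows to different targets do not compete for capacity. The feasible vectors, together with their flows, form a polytope of polynomial size.

**Lemma 1.** *If the sets $\mathrm{pa}(v)$ are as in (1), then the indicator vector of the $n$ arcs $(\mathrm{pa}(v),v)$ is feasible.*

*Proof.* Starting at $i$, move repeatedly to the last element of the current parent set, until that set is empty. Read backwards, this gives distinct vertices $v_1,\dots,v_t=i$ with $\mathrm{pa}(v_1)=\emptyset$ and $\mathrm{pa}(v_{j+1})\subseteq\mathrm{pa}(v_j)\cup\{v_j\}$. From $\mathrm{pa}(v_j)$ we can therefore draw $v_j$ and then forget down to $\mathrm{pa}(v_{j+1})$, or down to $\{i\}$ when $j=t$. This walk contains a path from $\emptyset$ to $\{i\}$, which carries the flow. □

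A *table* for $e=(S,v)$ is a conditional distribution $f_e(a|s)$ of a symbol $a\in\Sigma$ given $s\in\Sigma^S$. We write $f_e(y)$ for $f_e(y_v|y_S)$. Given a feasible $p$ and a table for each arc with $p_e>0$, let
$$F(y)=\prod_{e:\,p_e>0}f_e(y)^{p_e}.$$
For the vectors of Lemma 1, $F$ is a Bayesian network. In general the factors of $F$ may form a complete graph. We show that $F$ is always dominated by a distribution that we can compute.

Decompose the flow to $\{i\}$ into paths and cycles, and discard the cycles. This gives polynomially many simple paths $\pi$ with weights $\lambda_\pi>0$, where
$$\sum_\pi\lambda_\pi=1,\qquad \sum_{\pi\ni e}\lambda_\pi\le p_e\quad(e\in E).$$
A path $\pi=(S_0,\dots,S_t)$ defines a Markov chain whose state at time $j$ lies in $\Sigma^{S_j}$. On a drawing arc $e$ the chain samples the new coordinate from $f_e$, and on a forgetting arc it erases a coordinate. Since $S_t=\{i\}$, it ends with a single symbol, whose distribution we denote by $r_\pi$. Once a value $y_i$ is given, let $\beta^\pi_j(s)$ be the probability that the chain ends with $y_i$ when started from state $s$ at time $j$.

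Algorithm 1 predicts $y_i$ by averaging these chains. It then moves each table towards its posteriors, in proportion to the share of the arc's capacity that was used.

---

**for** $i=1,\dots,n$ **do**

1. Decompose the flow to $\{i\}$ into paths, and put $R(\cdot|y_1,\dots,y_{i-1})\leftarrow\sum_\pi\lambda_\pi r_\pi$.
2. Read or sample $y_i$.
3. For each path $\pi$ and each drawing arc $e$ of $\pi$, from $S_j$ to $S_{j+1}$, put
$$f_e^\pi(a|s)\leftarrow f_e(a|s)\,\beta^\pi_{j+1}(s,a)/\beta^\pi_j(s).$$
If $\beta_j^\pi(s)=0$, put $f_e^\pi(\cdot|s)\leftarrow f_e(\cdot|s)$ instead.
4. For each $e$ with $p_e>0$, put
$$f_e\leftarrow\Big(1-\sum_{\pi\ni e}\frac{\lambda_\pi}{p_e}\Big)f_e+\sum_{\pi\ni e}\frac{\lambda_\pi}{p_e}f_e^\pi.$$

**end**

**Algorithm 1:** Constructing a distribution from a feasible vector and its tables.

---

**Lemma 2.** *Algorithm 1 defines a probability distribution $R$ with $R(y)\ge F(y)$ for all $y$, where $F$ is formed from the initial tables.*

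*Proof.* On a drawing arc, $\beta_j^\pi(s)=\sum_af_e(a|s)\beta^\pi_{j+1}(s,a)$. Hence each $f_e^\pi$ is a table, and so is the convex combination in step 4. The tables used in step 1 depend only on $y_1,\dots,y_{i-1}$, so $R$ is a distribution.

Fix $y$, and let $F_i(y)$ be the value of $F(y)$ after $i$ iterations. We claim that
$$R(y_i|y_1,\dots,y_{i-1})\,F_i(y)\ \ge\ F_{i-1}(y).\tag{2}$$
We may assume that $F_{i-1}(y)>0$. Write $f_e$ and $f_e'$ for the tables before and after iteration $i$. Each chain follows the values of $y$ with positive probability, so all the numbers $\beta_j^\pi(y_{S_j})$ are positive. This sequence of numbers starts at $r_\pi(y_i)$, ends at 1, and does not change along a forgetting arc. Therefore the product over the drawing arcs of $\pi$ telescopes:
$$\prod_{e\in\pi}\frac{f^\pi_e(y)}{f_e(y)}=\frac1{r_\pi(y_i)}.$$
The weighted AM-GM inequality, applied to step 4, gives
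$$f'_e(y)^{p_e}\ \ge\ f_e(y)^{p_e}\prod_{\pi\ni e}\left(\frac{f_e^\pi(y)}{f_e(y)}\right)^{\lambda_\pi}.$$
Multiplying over $e$ and applying AM-GM once more,
$$\frac{F_i(y)}{F_{i-1}(y)}\ \ge\ \prod_\pi r_\pi(y_i)^{-\lambda_\pi}\ \ge\ \frac1{\sum_\pi\lambda_\pi r_\pi(y_i)}.$$
This is (2). Chaining (2) over $i$ gives $R(y)F_n(y)\ge F_0(y)$, and $F_n(y)\le1$. □

In exact arithmetic the table entries could become very long. Rounding them costs arbitrarily little.

**Lemma 3.** *Suppose that $p$ and its flows are rational, and that the initial tables can be computed to any additive precision in polynomial time. For rational $\gamma\in(0,1)$ we can construct a sequential distribution $R$ such that, for all $y$,*
$$R(y)\ge e^{-\gamma}F(y)\qquad\text{and}\qquad R(y)\ge\left(\frac{\gamma}{32nq}\right)^n.$$

We defer the proof to the appendix, and use Lemma 2 to bound partition functions. For $t\in\mathbb R$ and $u\in\mathbb R^\Sigma$, let
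$$h(t,u)=\max_\mu\Big[\sum_a\mu(a)u(a)+tH(\mu)\Big],$$
where $\mu$ ranges over distributions on $\Sigma$. As a maximum of linear functions, $h$ is jointly convex, and it is Lipschitz. It equals $t\log\sum_ae^{u(a)/t}$ for $t>0$, and $\max_au(a)$ for $t\le0$.

Fix an integer $\Lambda\ge n\log q$. A *splitting* of $\theta$ is a family of functions $g_e:\Sigma^S\times\Sigma\to[-8\Lambda,8\Lambda]$, one for each $e=(S,v)\in E$, such that $\sum_eg_e(y_S,y_v)=\theta(y)$ for all $y$. It is enough to impose this equation when $y$ has at most $k+1$ non-zero coordinates. Indeed, by Möbius inversion, a sum of functions of $k+1$ coordinates is determined by its values at these points. So splittings are described by polynomially many linear constraints. For $\|\theta\|\le2\Lambda$, define
$$\Psi(p,g)=\sum_{e\in E}\max_sh\big(p_e,g_e(s,\cdot)\big),\qquad \Phi(\theta)=\min\{\Psi(p,g):p\text{ feasible},\ g\text{ a splitting of }\theta\}.$$

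**Proposition 4.** *On the ball $\|\theta\|\le2\Lambda$, the function $\Phi$ has the following properties.*

1. *$\Phi(\theta)\ge\log Z(\theta)$, with equality whenever $\theta$ is thin.*
2. *$\Phi$ is convex, and $|\Phi(\theta)-\Phi(\theta')|\le5\|\theta-\theta'\|$ when $\|\theta\|,\|\theta'\|\le\Lambda$.*
3. *For rational $\theta$ and $\gamma\in(0,1)$, we can in polynomial time compute $\Phi(\theta)$ to within $\gamma$, and construct a sequential distribution $R$ such that, for all $y$,*
$$-\log R(y)\le\min\big\{\Phi(\theta)-\theta(y)+2\gamma,\ n\log(32nq/\gamma)\big\}.$$

*Proof.* We first check that the minimum exists. The indicator vector of the arcs $(\emptyset,v)$ is feasible. Assigning each $\theta_S$ to one drawing arc whose head contains $S$ gives a splitting. The minimum is therefore over a non-empty compact set. Since $h(t,u)\le\max u+t\log q$ for $t\ge0$, this choice also shows that $\Phi(\theta)\le\|\theta\|+n\log q\le3\Lambda$.

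Now let $p$ be any feasible vector and $g$ any splitting. For $p_e>0$, define a table by
$$p_e\log f_e(a|s)=g_e(s,a)-h(p_e,g_e(s,\cdot)).$$
When $p_e=0$, the right-hand side is at most 0. Summing over all $e$ gives
$$\log F(y)\ \ge\ \theta(y)-\Psi(p,g).\tag{3}$$
By Lemma 2, $\sum_yF(y)\le1$, and so $\Psi(p,g)\ge\log Z(\theta)$.

Suppose that $\theta$ is thin, and take $p$ from Lemma 1. Let $g_e=\log P_\theta(y_v|y_{\mathrm{pa}(v)})$ for $e=(\mathrm{pa}(v),v)$, and add the constant $\log Z(\theta)$ to one of these $n$ functions. Let $g_e=0$ on the other arcs. Changing one label changes $\theta(y)$ by at most $2\|\theta\|$, so each of these conditional probabilities is at least $e^{-2\|\theta\|}/q\ge e^{-5\Lambda}$. Also $|\log Z(\theta)|\le3\Lambda$. By (1), $g$ is a splitting, and $\Psi(p,g)=\log Z(\theta)$. This proves the first assertion.

The function $\Psi$ is jointly convex, and the constraints are jointly linear in $\theta$, $g$, $p$ and the flows. Hence $\Phi$ is convex. Its values lie in $[-2\Lambda,3\Lambda]$. Given distinct $\theta,\theta'$ of norm at most $\Lambda$, extend the segment from $\theta$ through $\theta'$ by a further distance $\Lambda$, to a point $\theta''$. By convexity,
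$$\Phi(\theta')-\Phi(\theta)\le\frac{\|\theta'-\theta\|}{\Lambda+\|\theta'-\theta\|}\big(\Phi(\theta'')-\Phi(\theta)\big)\le5\|\theta'-\theta\|.$$

For the last assertion, convex minimization finds rational $p$, flows and $g$ with $\Psi(p,g)\le\Phi(\theta)+\gamma$. Now apply Lemma 3 and (3). □

The proposition also says something about models that are not thin.

**Corollary 6.** *Suppose that $\theta=\sum_j\rho_j\theta^j$ is a convex combination of thin potentials of norm at most $2\Lambda$, on arbitrary graphs. Then*
$$\log Z(\theta)\le\Phi(\theta)\le\sum_j\rho_j\log Z(\theta^j).$$

Thus one polynomial-size program is at least as tight as all these hypertree-reweighted bounds, although it never finds a hypertree.

## 4 Convex Losses and Learning

Take $\Lambda=\lceil\max(dB,n\log q)\rceil$, so that $\|\theta_{w,x}\|\le\Lambda$ for all $w\in W$. Define
$$\ell(w;x,y)=\Phi(\theta_{w,x})-\theta_{w,x}(y).$$
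By Proposition 4, $\ell$ is convex in $w$, and
$$\ell(w;x,y)\ \ge\ -\log P_w(y|x)\ \ge\ 0,\tag{4}$$
with equality on the left when $\theta_{w,x}$ is thin. We can minimize its sum over a sample in polynomial time, by one convex program in $w$ and a copy of $(p,g)$ and the flows for each example.

We write $R_w(\cdot|x)$ for the distribution that Proposition 4 constructs from $\theta_{w,x}$, with an accuracy $\gamma$ that will be specified.

The loss is $6d$-Lipschitz in $\|w\|_\infty$. For $\rho>0$, cut $W$ into $\lceil6dB/\rho\rceil^d$ equal subcubes, and let $W_\rho$ be the set of their centers. Moving $w$ to the center of its subcube changes every value $\ell(w;x,y)$ by at most $\rho$.

The loss can be of order $dB$, so a direct appeal to uniform convergence would need a sample of size polynomial in $B$. Algorithm 2 avoids this. The actual loss of $R_w$ is bounded independently of $B$, and Feige's inequality controls the unbounded loss of the competitor.

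---

1. Put $\gamma\leftarrow\epsilon/7$, $\ C\leftarrow n\log(32nq/\gamma)$, $\ r\leftarrow\lceil13\log(2/\delta)\rceil$ and $m\leftarrow\lceil (C/\gamma)^2\log(2r|W_\gamma|/\delta)\rceil$.
2. Draw $r$ independent batches of $m$ examples. Let $\hat\ell_b(w)$ be the average of $\ell(w;x,y)$ on batch $b$.
3. For each $b$, find $w_b\in W$ and a number $c_b$ with $\hat\ell_b(w_b)\le c_b\le\min_W\hat\ell_b+\gamma$.
4. Choose $b$ with the smallest $c_b$. Return $\hat w=w_b$ and the predictor $R_{\hat w}$.

**Algorithm 2:** Learning a conditional random field of unknown structure.

---

**Theorem 7.** *For every feature map, every distribution $\mathcal D$ and all $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$ Algorithm 2 returns a sequential predictor with*
$$L(R_{\hat w})\le\mathrm{OPT}_k+\epsilon.$$
*It draws $\tilde O(n^2d/\epsilon^2)$ examples, where $\tilde O$ hides factors polylogarithmic in $n,q,d,B,1/\epsilon,1/\delta$. Training and prediction take time polynomial in $(nq)^k$, $d$, $\log B$, $1/\epsilon$ and $\log(1/\delta)$.*

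*Proof.* The bounds on time and examples follow from the description. Let $w^*$ minimize $\mathbb E\,\ell(w;x,y)$ over $W$, and let $L^*$ be the minimum. By (4), $L^*\le\mathrm{OPT}_k$. Since $w=0$ is thin, we also have $L^*\le n\log q\le C$.

Apply Feige's inequality to the variables $\ell(w^*;x,y)/C$ of one batch. With probability at least $1/13$,
$$\hat\ell_b(w^*)\le L^*+C/m\le L^*+\gamma.$$
So with probability at least $1-\delta/2$ this happens for some batch. The chosen batch $b$ then satisfies $\hat\ell_b(\hat w)\le L^*+2\gamma$.

Let $\bar\ell=\min(\ell,C)$, which takes values in $[0,C]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ the expectation of $\bar\ell(u;x,y)$ exceeds its average by at most $\gamma$, for every $u\in W_\gamma$ and every batch. Passing from $w$ to its center and back, and using $\bar\ell\le\ell$, we get
$$\mathbb E\,\bar\ell(w;x,y)\le\hat\ell_b(w)+3\gamma\qquad\text{for all }w\in W\text{ and all }b.$$

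Finally, $-\log R_{\hat w}(y|x)\le\bar\ell(\hat w;x,y)+2\gamma$ by Proposition 4. When both events occur, $L(R_{\hat w})\le L^*+7\gamma$. □

The proof compares the predictor with $L^*$, so the competitor need not be exactly thin. By Proposition 4, the gap on the left of (4) is at most six times the distance from $\theta_{w,x}$ to any thin potential of norm at most $\Lambda$.

The predictor also supports inference. Training does not depend on the order in which Algorithm 1 visits the labels, and the guarantee holds for all orders simultaneously. To predict $y_{A'}$ from $x$ and $y_A$, visit $A$ first and $A'$ next. The conditional probability is then a product of terms that the algorithm computes. By the chain rule, its expected KL-divergence from the true conditional is at most $\mathrm{OPT}_k-H(Y|X)+\epsilon$. This is $\epsilon$ when the data come from a thin weight vector.

Next, the labels enter $\ell$ only through the values of the features.

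**Corollary 8.** *Suppose that the features do not depend on $x$, and that we are given only numbers $\mu_j$ with $|\mu_j-\mathbb E\,\phi_j(y)|\le\epsilon/(4dB)$. In polynomial time we can find $\hat w\in W$ such that both $P_{\hat w}$ and $R_{\hat w}$ have risk at most $\mathrm{OPT}_k+\epsilon$.*

*Proof.* The convex function $\Phi(\theta_w)-\sum_jw_j\mu_j$ is within $\epsilon/4$ of $\mathbb E\,\ell(w;y)$ on $W$. Minimize it to within $\gamma=\epsilon/6$. Then $\mathbb E\,\ell(\hat w;y)\le\mathrm{OPT}_k+\epsilon/2+\gamma$. Apply (4) and Proposition 4. □

In particular, take binary labels and the features $y_u$ and $y_uy_v$. From the first and second moments of any distribution, we obtain an Ising model that fits it within $\epsilon$ of the best Ising model of tree-width at most $k$ with parameters in $[-B,B]$. No marginal of three or more variables is needed, whatever the value of $k$.

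When the model is correct, one batch of $\tilde O(d/\epsilon)$ examples suffices. Up to logarithms, this many are needed even for $d$ independent bits. We measure the error by the squared Hellinger distance $d_H^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$. The proof is the usual one for maximum likelihood ([34]), applied to the sub-probabilities $e^{-\ell}$.

**Theorem 9.** *Suppose that $\mathcal D(\cdot|x)=P_{w^*}(\cdot|x)$ for a thin $w^*\in W$. Let $\hat w$ minimize the sum of $\ell$ over $m$ examples to within 1, and take $\gamma=1/(2m)$. With probability at least $1-\delta$, both $Q=P_{\hat w}$ and $Q=R_{\hat w}$ satisfy*
$$\mathbb E_x\,d_H^2\big(\mathcal D(\cdot|x),Q(\cdot|x)\big)\le\frac{d\log\lceil6dBm\rceil+\log(1/\delta)+2}{m}.$$

*Proof.* Let $N=|W_{1/m}|$. For $u\in W_{1/m}$, put
$$a(u)=\mathbb E_x\sum_y\sqrt{P_{w^*}(y|x)\,e^{-\ell(u;x,y)}},\qquad M(u)=\prod_{t=1}^m e^{\left(\ell(w^*;x_t,y_t)-\ell(u;x_t,y_t)\right)/2}.$$
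Equality holds in (4) for $w^*$, so $\mathbb E\,M(u)=a(u)^m$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $M(u)\le a(u)^mN/\delta$ for all $u$.

Let $u$ be the center of the subcube containing $\hat w$. Its total loss exceeds that of $w^*$ by at most 2, so $M(u)\ge e^{-1}$. Hence $\log a(u)\ge-(1+\log(N/\delta))/m$. Both choices of $Q$ satisfy $Q(y|x)\ge e^{-\ell(u;x,y)-2/m}$. Therefore
$$1-\mathbb E_x\,d_H^2\ \ge\ a(u)e^{-1/m}\ \ge\ 1-\frac{2+\log(N/\delta)}{m}.\qquad\square$$

The same rate holds in expected KL-divergence without assuming a correct model, if we average over weights as is done for logistic regression in [12]. This predictor is given by a sampler rather than in sequential form, and we claim only a running time polynomial in $B$.

**Theorem 10.** *For every horizon $T$ there is an online predictor that chooses $R_t$ from the first $t-1$ examples and has the following property. For every sequence $(x_t,y_t)_{t\le T}$, and every $w\in W$ for which all the $\theta_{w,x_t}$ are thin,*
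$$\sum_{t=1}^T\log\frac{P_w(y_t|x_t)}{R_t(y_t|x_t)}\le d\log\lceil6dBT\rceil+3.$$
*Each $R_t(\cdot|x)$ can be sampled in expected time polynomial in $(nq)^k$, $d$, $B$ and $T$. If the examples are drawn independently from any $\mathcal D$, the average of $R_1,\dots,R_T$ has expected risk at most $\mathrm{OPT}_k+(d\log\lceil6dBT\rceil+3)/T$.*

*Proof.* Let $f_t(u)=\sum_{s<t}\ell(u;x_s,y_s)$, and let $\pi_t$ be the distribution on $W_{1/T}$ proportional to $e^{-f_t}$. The function $f_t$ is convex and varies by at most 2 on each subcube. Approximate it to within $1/(4T)$, and run the Metropolis walk to relative error $1/(4T)$. The resulting law $\tilde\pi_t$ satisfies $\tilde\pi_t\ge e^{-1/T}\pi_t$.

Put $R_t=\sum_u\tilde\pi_t(u)R_u$, with $\gamma=1/(2T)$. Then
$$R_t(y_t|x_t)\ \ge\ e^{-2/T}\sum_u\pi_t(u)e^{-\ell(u;x_t,y_t)}\ =\ e^{-2/T}\,\frac{\sum_ue^{-f_{t+1}(u)}}{\sum_ue^{-f_t(u)}}.$$
The product over $t$ telescopes. Keeping only the center of the subcube containing $w$, and using equality in (4), we get
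$$\prod_tR_t(y_t|x_t)\ \ge\ \frac{e^{-3}}{|W_{1/T}|}\prod_tP_w(y_t|x_t).$$
This is the first assertion. For the last one, take expectations, note that $R_t$ is independent of $(x_t,y_t)$, and use the convexity of $-\log$. □

Finally, we show that tree-width is the right boundary. Call a class of graphs $\mathcal G$ *learnable* if the following holds for each fixed $q$ and each fixed bound on the number of labels in a term of a feature. Suppose that $\mathcal D(\cdot|x)=P_w(\cdot|x)$ for some $w\in W$, and that this distribution factorizes over a graph in $\mathcal G$ for almost every $x$. Then an algorithm finds, with probability at least $2/3$, a conditional sampler with expected KL-divergence at most $\epsilon$. The algorithm and the sampler must run in time polynomial in $n$, $d$, $B$ and $1/\epsilon$.

The negative half of the next theorem is simple. It parallels the hardness of inference in [7], and uses the observation of [29] that learnability implies small circuits.

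**Theorem 11.** *Unless NP $\subseteq$ P/poly, a minor-closed class of graphs is learnable if and only if it has bounded tree-width.*

*Proof.* If the tree-width is bounded, apply Theorem 7 with a sufficiently large constant $k$. Otherwise $\mathcal G$ contains every planar graph ([28]). Let $x$ be a planar graph on $V$, let $y\in\{0,1\}^V$, and use the single feature
$$\phi(x,y)=\frac1{7n}\Big(\sum_vy_v-2\sum_{uv\in x}y_uy_v\Big),$$
with weight $w=B=7n(n+3)$. A planar graph has at most $3n$ edges, so $\|\phi(x)\|\le1$. The expression in parentheses is an integer, and is maximized exactly at the maximum independent sets of $x$. All other labelings together have probability at most $2^ne^{-(n+3)}<1/20$.

Suppose that $\mathcal G$ is learnable. Take $\epsilon=1/50$, and let $x$ be uniform on an arbitrary non-empty set $U$ of planar graphs. By Pinsker's inequality, a successful hypothesis has expected total variation error at most $1/10$. So it produces a maximum independent set with probability greater than $1/2$. Fixing its random bits gives a polynomial-size circuit that is correct on at least half of $U$.

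Start with $U$ equal to the set of all planar graphs on $V$, and repeat on the graphs not yet covered. After at most $n^2+1$ rounds, every graph is covered. The largest independent set among the outputs of these circuits is then a maximum one. This problem is NP-hard on planar graphs ([13]), so NP $\subseteq$ P/poly. □

## 5 Conclusions

The models of tree-width at most $k$ do not form a convex set, but their log-partition function extends to a tractable convex function whose likelihoods are achieved by explicit distributions. This reduces learning to convex optimization, even when the weights are shared, the graph varies with the input and the model is wrong.

The method has limits. It does not return a graph of tree-width $k$, and by [31] finding the best such graph is NP-hard. The exponent of the running time grows with $k$, and we do not know whether time $f(k)\,\mathrm{poly}(n)$ is possible for Ising models with arbitrary couplings. Our robustness is in KL-divergence, and we have not obtained a total variation guarantee when a constant fraction of the examples is replaced by an adversary.

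## A Proof of Lemma 3

We first describe how to round a distribution $\mu$ on $\Sigma$ with a parameter $\tau\in(0,1/2]$. Choose a power of two $u$ with $\tau/(8q)<u\le\tau/(4q)$. Compute rationals $\nu(a)\ge0$ with $|\nu(a)-\mu(a)|\le u$, and round $(1-\tau)(\nu(a)+u)$ up to a multiple of $u$. The result is at least $u$, and lies between $(1-\tau)\mu(a)$ and $(1-\tau)\mu(a)+3u$. These numbers sum to at most $1-\tau+3qu\le1$. Add the deficit to the first of them. We obtain a distribution $\mu'$ whose entries have $O(\log(q/\tau))$ bits, with
$$\mu'(a)\ge e^{-2\tau}\mu(a),\qquad\mu'(a)\ge\tau/(8q).$$

Now run Algorithm 1 with two changes. Round every row of every table with parameter $\tau_1=\gamma/(4(n+1)|E|)$, both at the start and after each iteration. Round each distribution output in step 1 with parameter $\tau_2=\gamma/(4n)$.

The proof of (2) applies to whatever tables an iteration starts with. Since $p_e\le1$, rounding all the tables multiplies $F(y)$ by at least $e^{-2\tau_1|E|}$. Therefore
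$$R(y)\ \ge\ e^{-2\tau_1|E|(n+1)}\,e^{-2\tau_2n}\,F(y)\ =\ e^{-\gamma}F(y).$$
Every output probability is at least $\tau_2/(8q)=\gamma/(32nq)$, which gives the second bound.

It remains to bound the running time. Each iteration starts with dyadic tables of polynomial length. It treats polynomially many paths, each of length at most $|\mathcal S|$, and each chain has at most $q^{k+1}$ states at any time. So $r_\pi$ and $\beta_j^\pi$ are products of polynomially many small dyadic matrices, and can be computed exactly with polynomially many bits. The updated tables are sums of polynomially many rationals of polynomial length, and are rounded before they are used again. □
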